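# Robust Event Counts: A Logarithmic Small-Gain Condition for Additive Frequency-Domain Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Li showed that small-gain event-triggered output feedback is stable and Zeno-free for each additive uncertainty in an $H_\infty$ ball. This paper determines how far the Zeno-freeness can be made uniform. Let $\eta$ be the radius of the ball, $D$ the feedthrough of the controller and $\kappa=\eta\|D\|$. The uncertainties are strictly proper, start at rest and have order at most $n$. Under static or dynamic triggering, if $\kappa\ln(2n)$ is below an absolute constant, the number of events is bounded uniformly over these uncertainties, for bounded horizons and initial states. Conversely, suppose that $\kappa>0$, $n\ge e^{50/\kappa}$ and the output matrix has full row rank. Then, from a fixed initial state and without noise, such uncertainties cause arbitrarily many events in an arbitrarily short time. The critical order is therefore $\exp(\Theta(1/\kappa))$ as $\kappa\to0$. Under the same conditions, adding any sufficiently short waiting time to the static trigger destroys robust stability. For nonzero strictly proper controllers, the worst-case number of events is $\Theta(n)$.

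## 1 Introduction

Feedback laws that run on shared processors and networks have to be economical with their updates. Event-triggered control meets this need by sampling only when an error reaches a threshold [2], [3]. The sampling instants then depend on the plant. When the plant is uncertain, the hardware has to be dimensioned for all admissible models at once, so the designer needs a bound on the number of events that is as robust as the stability guarantee.

Several works show that such guarantees are delicate. In [4], arbitrarily small disturbances or measurement noise are shown to remove the minimum inter-event time of popular mechanisms. [5] observes that a minimum inter-event time for the slow model of a singularly perturbed plant need not carry over to the full plant. Limit cycles of event-based loops are studied in [6], and [7] gives an infinite-dimensional example in which a uniform dwell time is incompatible with bounded trajectories. The usual remedies are to wait for a fixed time after each event [8], [9], or to check the trigger periodically [10]. For time-driven sampling, the ideal sampler is unbounded on $\mathcal L_2$ [11], and robustness analyses accordingly use an anti-aliasing filter [12]. To our knowledge, no earlier work determines when the number of events is bounded over a ball of unmodeled dynamics.

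Zhang and Li [1] need no such filter. Their triggering inequality supplies an $\mathcal L_2$ bound on the sampling error, and a small-gain condition then gives stability for every additive uncertainty with $\|\Delta\|_\infty\le\eta$. They also exclude Zeno behavior, but that argument uses the state-space matrices of $\Delta$, which the designer does not know.

This paper asks how far that result can be improved to a bound that does not depend on $\Delta$. The answer is governed by the order $n$ of the uncertainty and by $\kappa=\eta\|D\|$, where $D$ is the feedthrough of the controller. We consider the small-gain designs of [1], with strictly proper uncertainties that start at rest.

The first contribution is a uniform bound, for bounded horizons and initial states, under the static and dynamic mechanisms. It holds whenever $\kappa\ln(2n)\le c$, with $c$ an absolute constant (Theorem 1). The poles of $\Delta$ may be arbitrarily fast or lightly damped. By comparison, a small-gain argument based on the peak-gain estimate of [13] needs $2n\kappa<1$.

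The second contribution is an example showing that the logarithm is optimal. If $D\neq0$ and the output matrix has full row rank, then uncertainties of order at most $e^{50/\kappa}$ sustain arbitrarily long and fast bursts of events. This happens for every such design, including those based on integral quadratic constraints (IQCs) (Theorem 2). Adding a short waiting time to the static mechanism leads to instability instead (Theorem 3). For a nonzero controller with $D=0$, the worst-case count is finite for all $n$ and grows linearly (Theorem 4).

The main difficulty is that $\|\Delta\|_\infty$ controls energy, whereas events are caused by point values. We therefore close the small-gain loop in a fractional Sobolev space just strong enough to control point values. Paying the logarithm of a stronger norm at a critical embedding is an idea of Brezis and Gallouet [14]. The example uses the polynomials with which Fejér constructed divergent Fourier series [15].

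The rest of the paper is arranged as follows. Section 2 collects preliminaries and Section 3 formulates the problem. Section 4 proves the uniform bound, and Section 5 constructs the example. Section 6 treats waiting times and strictly proper controllers. Section 7 concludes.

## 2 Mathematical Preliminaries

We write $X\lesssim Y$ if $X$ is at most an absolute constant times $Y$, and $\operatorname{var}_I$ for total variation on $I$. The response of a system $G$, starting at rest, to an input $a$ is $Ga$. Its step response $S_G$ is taken to be zero for negative times.

### 2.1 Systems of Bounded Order

**Definition 1.** For $n\ge1$, $\mathcal D(n,\kappa)$ is the set of strictly proper $G\in\mathcal{RH}_\infty$ of McMillan degree at most $n$ with $\|G\|_\infty\le\kappa$.

Part (a) of the next lemma is a monotone form of the estimate of Boyd and Doyle [13].

**Lemma 1.** *Let $G\in\mathcal D(n,\kappa)$ have impulse response $h$.*

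*(a) There is a nonincreasing $H$ with $\|h(t)\|\le H(t)$ and $\int_0^\infty H\le2n\kappa$. In particular, $H(t)\le 2n\kappa/t$.*

*(b) $\|S_G(t)\|\le5\kappa\ln(2n)$ for all $t$.*

**Proof.** By scaling, let $\kappa=1$. The bounded real lemma and a change of coordinates give a minimal realization with $A+A^T+BB^T+C^TC\le0$. Then $e^{At}$ is a contraction, so
$$H(t)=\|Ce^{At/2}\|_F\,\|e^{At/2}B\|_F$$
is nonincreasing and dominates $\|h(t)\|$. Both Gramians are at most $I$, so the square of each factor has integral at most $2n$. The Cauchy–Schwarz inequality gives (a).

For (b), fix a unit vector $p$, and let $\mu_w$ be the mean of $S_Gp$ on $[t-w,t]$. The signal $(S_G-S_G(\cdot-w))p$ is the response to a pulse of energy $w$. Hence $|\mu_w-\mu_{2w}|\le1/2$ and $|\mu_t|\le1$. Take $w=2^{-j}t$ with $2n<2^j\le4n$. Then $|S_G(t)p-\mu_w|\le wH(t-w)\le1$. Therefore $|S_G(t)p|\le2+j/2\le5\ln(2n)$. $\square$

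### 2.2 A Fractional Sobolev Seminorm

**Definition 2.** Fix $\lambda\in(0,1)$ and a final time $t_e$. For a function $F$ on $(-\infty,t_e]$, let
$$[F]^2=\iint_{t'<t<t_e}\frac{|F(t)-F(t')|^2}{(t-t')^{2+\lambda}}\,dt'\,dt=\int_0^\infty\frac{\|F-F(\cdot-w)\|_2^2}{w^{2+\lambda}}\,dw,\tag{1}$$
where the $\mathcal L_2$ norm is taken on $(-\infty,t_e]$. We write $[F]_I$ when both $t$ and $t'$ are restricted to an interval $I$.

Part (b) below is the classical Morrey embedding. We prove it because the dependence on $\lambda$ matters.

**Lemma 2.** *(a) If $G\in\mathcal{RH}_\infty$, and $a$ is bounded and vanishes before some time, then $[Ga]\le\|G\|_\infty[a]$.*

*(b) If $F$ is continuous on $I=[t,t+\tau]$, then $|F(t+\tau)-F(t)|^2\le8\lambda^{-1}\tau^\lambda[F]_I^2$.*

**Proof.** Part (a) follows from the second expression in (1), since $G$ is causal and commutes with shifts.

For (b), let $\mu_j$ be the mean of $F$ on $[t,t+2^{-j}\tau]$. Let $E_j$ be the double integral in (1) over pairs with one point in each half of that interval. Jensen's inequality gives $|\mu_j-\mu_{j+1}|^2\le(2^{-j}\tau)^\lambda E_j$. These sets of pairs are disjoint, and $\sum_{j\ge0}2^{-j\lambda}\le2/\lambda$. Hence $|F(t)-\mu_0|^2\le2\lambda^{-1}\tau^\lambda[F]_I^2$. The same bound holds at $t+\tau$. $\square$

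## 3 Problem Formulation

### 3.1 Feedback Loop Structure

We consider the loop of [1, Sec. 4.1]:
$$\begin{aligned}\dot x_p&=Ax_p+B\hat u,& y&=Cx_p+d,\qquad d=\Delta\hat u,\\ \dot x_c&=A_cx_c+B_c\hat y,& u&=C_cx_c+D\hat y.\end{aligned}$$
Here $\Delta\in\mathcal D(n,\eta)$ starts at rest, $\eta>0$, and $\hat y,\hat u$ are held samples of $y,u$. There are no exogenous inputs. We set
$$x=(x_p,x_c),\qquad v=(\hat y,\hat u),\qquad\epsilon=(\hat y-y,\hat u-u),\qquad\kappa=\eta\|D\|.$$

### 3.2 Event-Triggered Mechanism

The first sample is taken at $t_0=0$. An event $t_k$ occurs when the function
$$f=|\epsilon|^2-v^T\Omega v-\chi,\qquad\dot\chi=-\beta\chi-\alpha\,(|\epsilon|^2-v^T\Omega v)\tag{2}$$
reaches zero. Here $\Omega=\operatorname{diag}(\Omega_1,\Omega_2)>0$, $\chi(0)>0$, $\beta>0$ and $\alpha\ge0$. The case $\alpha=0$ is the static mechanism of [1], and $\alpha>0$ is the dynamic one. As in [1], each sample resets both errors to zero. That is, $\hat y$ becomes $y(t_k)$ and $\hat u$ becomes $C_cx_c(t_k)+Dy(t_k)$.

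Let $M$ be the transfer matrix from $(\epsilon,d)$ to $v$, and let $\gamma^2=\max\{\|\Omega_1\|,\|\Omega_2\|+\eta^2\}$. The design condition of [1] is assumed throughout.

**Assumption 1.** The nominal continuous-time loop is internally stable, and $\gamma\|M\|_\infty<1$.

Since $M(\infty)=\left[\begin{smallmatrix}I&0&I\\D&I&D\end{smallmatrix}\right]$, this assumption implies $\|\Omega\|<1$ and
$$\kappa<\tfrac1{\sqrt2},\qquad\sigma:=\left\|\Omega^{1/2}\left[\begin{smallmatrix}I\\D\end{smallmatrix}\right]\right\|<\tfrac1{\sqrt2},\qquad\sigma':=\left\|\Omega^{1/2}\left[\begin{smallmatrix}I&0\\D&I\end{smallmatrix}\right]\right\|<1.\tag{3}$$

The IQC-based mechanism of [1, Sec. 6] is used only in Section 5. It replaces $|\epsilon|^2$ and $v^T\Omega v$ in (2) by $|G_2^{-1}\epsilon|^2$ and $|G_1v|^2$. The filters $G_1,G_2\in\mathcal{RH}_\infty$ start at rest, $G_2(\infty)$ is invertible, and $\|G_2\|_\infty\le1$. For this mechanism, Assumption 1 is read with $\gamma^2=\|G_1\|_\infty^2+\eta^2$. Then (3) holds with $\Omega=G_1(\infty)^TG_1(\infty)$.

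Let $\vartheta=(v^T\Omega v+\chi)^{1/2}$ denote the threshold in (2). The next lemma records what the argument of [1] gives uniformly in $\Delta$.

**Lemma 3.** *Given $R,T>0$, there are $V,\delta>0$, independent of $n$ and $\Delta$, with the following property. If $|x(0)|\le R$, then on every interval $[0,T']\subset[0,T]$ with finitely many events,*
$$\|v\|_2,\ \|C\dot x_p\|_2,\ \|C_c\dot x_c\|_2,\ \sup\chi\ \le V,\qquad\vartheta\ge\delta.$$
*Moreover, $|\frac{d}{dt}\ln\vartheta|\le\alpha+\beta$ between events.*

**Proof.** Since $f\le0$, we have $\dot\chi\ge-(\alpha+\beta)\chi$. Thus $\chi\ge\chi(0)e^{-(\alpha+\beta)T}$, and so $\dot\chi\le\alpha v^T\Omega v$. This proves the claims on $\vartheta$.

We also have $\dot\chi\le-(\alpha+\beta)(|\epsilon|^2-v^T\Omega v)$. Integrating and adding $\|d\|_2^2\le\eta^2\|\hat u\|_2^2$ gives
$$\|(\epsilon,d)\|_2^2\le\gamma^2\|v\|_2^2+\chi(0)/(\alpha+\beta).$$
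The signal $v$ is $M(\epsilon,d)$ plus a nominal free response, so Assumption 1 bounds $\|v\|_2$. The remaining bounds follow from the differential equations on $[0,T]$. $\square$

### 3.3 Robust Counting Objective

Let $\mathcal N(n,R,T)$ be the supremum of the number of events in $(0,T]$ over all $\Delta\in\mathcal D(n,\eta)$ and $|x(0)|\le R$. Zeno-freeness says that each of these numbers is finite. Our objective is to decide when their supremum is finite.

## 4 Uniform Bounds on the Number of Events

Throughout this section, $I_k=[t_{k-1},t_k)$ and $\tau_k=t_k-t_{k-1}$.

### 4.1 A Small-Gain Inequality for Inter-Event Times

In the next lemma, a staircase $a$ follows a signal $z$ that it drives through $G$. The conclusion limits the number of short steps that such a loop can sustain.

**Lemma 4.** *There is an absolute constant $c_0>0$ with the following property. Let $G\in\mathcal D(n,\kappa)$ be square, with $\kappa\ln(2n)\le c_0$, and put $\lambda=1/(2\ln(2n))$. Let $t_0<\dots<t_N=t_e$ and*
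$$a=\sum_{k=0}^{N-1}p_k\mathbf 1_{[t_k,\infty)},\qquad z=F+Ga,$$
*where $F$ is continuous, is constant before $t_0$, and has $[F]<\infty$. Suppose that $\theta_1,\dots,\theta_N>0$ satisfy:*

*(i) $1/4\le\theta_{k+1}/\theta_k\le4$ for $k<N$;*

*(ii) $|p_{k-1}|\le4\theta_k$, and $|a-z|\le2\theta_k$ on $I_k$;*

*(iii) $|z(t_k)-z(t_{k-1})|\ge\theta_k/2$.*

*Then*
$$\Sigma:=\sum_{k=1}^N\theta_k^2\tau_k^{-\lambda}\lesssim[F]^2/\lambda.$$

**Proof.** A jump has infinite seminorm, so we first replace each jump by a short ramp. Put $L=(2n)^2$ and $r_k=\tau_k/L$. Note that $L\ge4$, $L^\lambda=e$ and $\lambda<3/4$. Define
$$b_k(t)=p_{k-1}\Big(1-\frac{t-t_{k-1}}{r_k}\Big)\mathbf 1_{[t_{k-1},\,t_{k-1}+r_k]}(t),\qquad\tilde a=a-\sum_{k=1}^Nb_k.$$
Let $\phi_k$ be zero up to the midpoint of $I_k$, one from $t_k$ on, and linear in between. Set
$$\rho_k=\phi_k\cdot Gb_k,\qquad\rho=\sum_k\rho_k,\qquad\tilde z=F+G\tilde a+\rho.$$
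Then $z-\tilde z=\sum_k(1-\phi_k)Gb_k$. The $k$th term vanishes outside the interior of $I_k$. By Lemma 1(b), it is bounded by $2|p_{k-1}|\sup\|S_G\|\le40c_0\theta_k$. Taking $c_0\le1/40$, we obtain
$$\tilde z(t_k)=z(t_k),\qquad|\tilde a-\tilde z|\lesssim\theta_k\ \text{ on }I_k.\tag{4}$$
This also holds for $k=0$, with $I_0=(-\infty,t_0)$ and $\theta_0=\theta_1$, because $|z(t_0)|\le|p_0|+2\theta_1$.

*Step 1: the remainder.* Let $H$ be as in Lemma 1, extended by zero to negative times. Let $H_k(t)=H((t-t_{k-1})/2)$ after the midpoint of $I_k$, and $H_k(t)=0$ before it. After that midpoint, $t$ is at distance at least $(t-t_{k-1})/2$ from the support of $b_k$. Since $\|b_k\|_1\lesssim\theta_kr_k$ and $\operatorname{var}b_k\lesssim\theta_k$,
$$|\rho_k|\lesssim\theta_kr_kH_k,\qquad|\dot\rho_k|\lesssim\theta_kH_k.$$
Monotonicity of $H$ gives $H_k(t)\le\frac2{\tau_k}\int_{I_k}H((t-t')/2)\,dt'$. The intervals $I_k$ are disjoint, so Young's convolution inequality yields
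$$\Big\|\sum_kc_kH_k\Big\|_2^2\lesssim(n\kappa)^2\sum_kc_k^2/\tau_k\qquad\text{for all }c_k\ge0.$$
Given $w>0$, use the bound on $\rho_k$ when $r_k\le w$, and the bound on $\dot\rho_k$ otherwise. This gives
$$\|\rho-\rho(\cdot-w)\|_2^2\lesssim(n\kappa)^2\sum_k\theta_k^2\min\{r_k,w\}^2/\tau_k.$$
Substituting in (1), we get
$$[\rho]^2\lesssim(n\kappa)^2\sum_k\theta_k^2r_k^{1-\lambda}/\tau_k\lesssim\kappa^2\Sigma.\tag{5}$$

*Step 2: the smoothed staircase.* Call a pair $t'<t$ *near* if its points lie in the same or in adjacent intervals among $I_0,\dots,I_N$. Call it *far* otherwise.

For a near pair, $\tilde a(t)-\tilde a(t')$ involves at most two ramps. A unit ramp of width $r$ differs from its shift by $w$ by at most $\min\{w,w^2/r\}$ in squared $\mathcal L_2$ norm. Its squared seminorm is therefore $\lesssim r^{-\lambda}/\lambda$. Hence near pairs contribute $\lesssim\Sigma/\lambda$ to $[\tilde a]^2$.

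For far pairs, write $\tilde a=\tilde z+\zeta$ and use $|\zeta(t)-\zeta(t')|^2\le2|\zeta(t)|^2+2|\zeta(t')|^2$. A far pair with $t\in I_k$ straddles $I_{k-1}$, and one with $t'\in I_k$ straddles $I_{k+1}$. Moreover,
$$\iint_{t'<t_{j-1},\ t>t_j}(t-t')^{-2-\lambda}\,dt'\,dt\le\tau_j^{-\lambda}/\lambda.$$
By (4) and (i), the far-pair integral for $\zeta$ is $\lesssim\Sigma/\lambda$. Minkowski's inequality now gives
$$[\tilde a]\le[\tilde z]+C_1\sqrt{\Sigma/\lambda}\tag{6}$$
with an absolute constant $C_1$.

*Step 3: closing the loop.* Lemma 2(a) gives $[\tilde z]\le[F]+\kappa[\tilde a]+[\rho]<\infty$. Since $\kappa\le1/2$, (5) and (6) imply
$$[\tilde z]\lesssim[F]+\kappa\sqrt{\Sigma/\lambda}.$$
On the other hand, (iii), (4) and Lemma 2(b) give $\Sigma\le32[\tilde z]^2/\lambda$. Hence
$$\sqrt\Sigma\lesssim\lambda^{-1/2}[F]+(\kappa/\lambda)\sqrt\Sigma.$$
Since $\kappa/\lambda\le2c_0$, the last term can be absorbed when $c_0$ is small enough. $\square$

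### 4.2 The Logarithmic Small-Gain Condition

We return to the closed loop, with $R$ and $T$ fixed. Put $p_0=y(0)$ and $q_0=C_cx_c(0)$. For $k\ge1$, put
$$p_k=y(t_k)-y(t_{k-1}),\qquad q_k=C_c\big(x_c(t_k)-x_c(t_{k-1})\big),\qquad\theta_k=\vartheta(t_k^-).$$
The jump of $v$ at $t_k$ is $(p_k,Dp_k+q_k)$. For $k\ge1$, (2) and (3) give
$$\theta_k^2=|p_k|^2+|q_k|^2,\qquad|\vartheta(t_k)-\theta_k|\le\sigma|p_k|+|q_k|.\tag{7}$$
In particular, $\theta_{k+1}\le3e^{(\alpha+\beta)T}\theta_k$. So for each fixed $k$, $\theta_k$ is bounded independently of $\Delta$ and $x(0)$.

With $G=\Delta D\in\mathcal D(n,\kappa)$, the output is
$$y=g+G\hat y,\qquad g=Cx_p+\sum_kS_\Delta(\cdot-t_k)q_k.\tag{8}$$
Define $w_k=\operatorname{var}_{I_k}g+|q_k|+\tau_k$. Lemmas 1(a) and 3 imply
$$\sum_{0<t_k\le T}w_k\le W(1+n\eta),\tag{9}$$
where $W$ is independent of $n$, $\Delta$ and $x(0)$.

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds under Assumption 1, for the static and dynamic mechanisms (2). If*
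$$\eta\|D\|\ln(2n)\le c,$$
*then $\mathcal N(n,R,T)<\infty$ for all $R,T>0$.*

**Proof.** Take $c=c_0\le1/40$. Suppose that there is a sequence of admissible trajectories whose numbers of events in $(0,T]$ tend to infinity. Pass to a diagonal subsequence on which, for all fixed $j,k$, the numbers $w_k$ and $\theta_k$ converge and $\tau_j/\tau_k$ converges in $[0,\infty]$. Bars denote these limits. "Eventually" means for all but finitely many trajectories of the sequence.

Choose $w_*\in(0,\delta/100]$ with $e^{(\alpha+\beta)w_*}\le1.01$. By (9), there is $k_0\ge1$ with $\sum_{k\ge k_0}\bar w_k<w_*$. For each fixed $N$, we then eventually have $\sum_{k=k_0}^Nw_k<w_*$. Within this range of indices, (3), (7) and Lemma 3 give
$$0.99\,\theta_k\le|p_k|\le\theta_k,\qquad\tfrac14\le\frac{\theta_{k+1}}{\theta_k}\le4,\qquad|\hat y-y|\le1.01\,\theta_k\ \text{ on }I_k.\tag{10}$$

*Step 1: the inter-event times must grow.* Fix $k_0\le j<N$. On $[t_j,t_N]$, set
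$$a=\sum_{k=j}^{N-1}p_k\mathbf 1_{[t_k,\infty)},\qquad F(t)=g(t_j)-y(t_{j-1})+\sum_{k<j}S_G(t-t_k)p_k,$$
and extend $F$ to the left by the constant $F(t_j)$. Then $a=\hat y-y(t_{j-1})$ on $[t_j,t_N)$, and (8) gives
$$F+Ga=y-y(t_{j-1})-(g-g(t_j)).$$
Since the variation of $g$ on $[t_j,t_N]$ is at most $\delta/100$, (10) shows that Lemma 4 applies to the times $t_j,\dots,t_N$.

By Lemma 1(a),
$$|\dot F(t)|\le\frac{2n\kappa\sum_{k<j}|p_k|}{\tau_j+t-t_j}\qquad(t>t_j).$$
The function $\ln(1+\max\{t,0\})$ has finite seminorm on the whole line. By comparison and scaling, $[F]^2\tau_j^\lambda$ is bounded independently of $N$ and of the trajectory. Since $\theta_k\ge\delta$, Lemma 4 gives
$$\sum_{k=j+1}^N(\tau_j/\tau_k)^\lambda\le B_j,$$
with $B_j$ independent of both. Taking the limit along the sequence, and then letting $N\to\infty$, we obtain
$$\lim_{k\to\infty}\overline{\tau_j/\tau_k}=0\qquad\text{for every }j\ge k_0.\tag{11}$$

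*Step 2: each late event uses part of the mass of $H$.* The function $\sum_{k\le k_0}S_G(\cdot-t_k)p_k$ has uniformly bounded variation. After a further diagonal extraction, its variations on the intervals $I_l$ have summable limits. So for each sufficiently large fixed $l\ge k_0+3$, its increment on $I_l$ is eventually at most $\delta/100$. The same holds for $g$.

By Lemma 1(b) and (10), the latest jump contributes
$$|S_G(\tau_l)p_{l-1}|\le20c\,\theta_l\le\theta_l/2$$
to $p_l$. The jumps with $k_0<k\le l-2$ form the input
$$\big(y(t_{l-2})-y(t_{k_0})\big)\mathbf 1_{[t_{k_0},\infty)}+\big(\hat y-y(t_{l-2})\big)\mathbf 1_{[t_{k_0},\,t_{l-2})}.$$
Both terms are bounded by $2Y_l$, where
$$Y_l=\max_{k<l}|y(t_k)|\le\|\Omega_1^{-1/2}\|\max_{k\le l}\theta_k.$$
Let $J_l=[\tau_{l-1},\,t_l-t_{k_0}]$. The increment on $I_l$ of the response to the first term involves only lags in $J_l$. So do the values at $t_{l-1}$ and $t_l$ of the response to the second term. These jumps therefore contribute at most $6Y_l\int_{J_l}H$ to $p_l$. Comparing with $|p_l|\ge0.99\,\theta_l$, we eventually have
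$$\int_{J_l}H\ge\frac{\theta_l}{13Y_l}.\tag{12}$$

*Step 3: contradiction.* The ratio $\bar\theta_l/\max_{k\le l}\bar\theta_k$ is bounded away from zero on an infinite set of indices. If $(\bar\theta_l)$ is bounded, this follows from $\bar\theta_l\ge\delta$. Otherwise, take the indices at which it reaches a new maximum. For all large $l$ in this set, the right side of (12) eventually exceeds a constant $c'>0$ independent of $l$.

Given any $K$, (11) allows us to choose such indices $l_1<\dots<l_K$ with $t_{l_i}-t_{k_0}<\tau_{l_{i+1}-1}$ eventually. The intervals $J_{l_i}$ are then disjoint, so
$$Kc'\le\int_0^\infty H\le2n\kappa.$$
This is false for large $K$. $\square$

**Remark 1.** Equation (8) and Lemma 1(a) directly give $\sum_{k\ge1}|p_k|\le\operatorname{var}g+2n\kappa\sum_{k\ge0}|p_k|$. This bounds the count when $n<1/(2\kappa)$. Theorem 1 reaches $n\le\frac12e^{c/\kappa}$, which is exponentially larger as $\kappa\to0$. Its proof, however, gives no explicit value for $\mathcal N$.

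A stronger condition of the same form also gives a dwell time. Put $J=\|\Omega_2^{-1/2}\|/(1-\sigma')$.

**Corollary 1.** *In the setting of Theorem 1, suppose that $\eta J\ln(2n)\le c$. Then the inter-event times in $[0,T]$ have a positive lower bound common to all $\Delta\in\mathcal D(n,\eta)$ and $|x(0)|\le R$.*

**Proof.** By (3), $\|D\|\le J$, so Theorem 1 applies. Hence the number of jumps of $\hat u$ is uniformly bounded, and their total size has a uniform bound $P$.

For $k\ge1$, (3) gives $\vartheta(t_k)\ge(1-\sigma')\theta_k$ and $|Dp_k+q_k|\le\|\Omega_2^{-1/2}\|\theta_k$. So the jump of $\hat u$ at $t_k$ is at most $J\vartheta(t_k)$. This also holds for $k=0$, by the definition of $\vartheta$. Lemmas 1 and 3 now give
$$\theta_l\le|p_l|+|q_l|\le2V\sqrt{\tau_l}+\tfrac18\vartheta(t_{l-1})+2n\eta P\,\tau_l/\tau_{l-1},$$
where the last term is absent for $l=1$. There is a uniform $\tau_*>0$ such that the first two terms on the right sum to at most $\theta_l/2$ when $\tau_l\le\tau_*$. Thus
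$$\tau_1>\tau_*,\qquad\tau_l\ge\min\Big\{\tau_*,\ \frac{\delta\,\tau_{l-1}}{4n\eta P}\Big\}.$$
Iterating a bounded number of times proves the claim. $\square$

## 5 Uncertainties That Sustain Bursts of Events

### 5.1 A Unit Pulse of Small Gain

We need a system of small gain that answers a step with a delayed pulse of height one.

**Lemma 5.** *Let $m$ be a multiple of $8$ with $\ln m\ge54$. There is a scalar $\Psi\in\mathcal D(9m/8,\ 9/\ln m)$ with $\Psi(0)=0$ whose step response $\psi$ is Lipschitz and satisfies:*

*(a) $0\le\psi\le1$, $\psi(1)\ge4/9$, and $\psi(t^*)=1$ for some $t^*\in(3/4,5/4)$;*

*(b) $\psi(t)\le m^{-1}(1+t)^{-2}$ whenever $t\ge0$ and $|t-1|\ge1/4$.*

**Proof.** Take the Fejér polynomial
$$\Phi(z)=\sum_{i=1}^{m/8}\frac{z^{m-i}-z^{m+i}}{i}.$$
The classical bound $|\sum_{i=1}^r\sin(i\varphi)/i|\le\int_0^\pi\frac{\sin t}{t}dt<2$, valid for all $r$ and $\varphi$ [16], gives $|\Phi|\le4$ on the closed unit disc. Hence $\Phi(m/(s+m))$ belongs to $\mathcal D(9m/8,4)$. It vanishes at $s=0$, and its step response is
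$$\Pi(t)=\sum_{i=1}^{m/8}\frac1i\Pr(m-i\le X_t<m+i)\in[0,\ln m],$$
where $X_t$ is a Poisson variable of mean $mt$. By Chebyshev's inequality,
$$\Pi(1)\ge\sum_{i=\lceil\sqrt m\rceil+1}^{m/8}\Big(\frac1i-\frac m{i^3}\Big)\ge\frac12\ln m-3\ge\frac49\ln m.$$

If $|t-1|\ge1/4$, each event in the sum defining $\Pi(t)$ requires $|X_t-mt|\ge m|t-1|/2$. The fourth central moment of $X_t$ is $mt+3m^2t^2$, and $1+t\le9|t-1|$. Thus
$$\Pi(t)\le\frac{48\cdot9^4\ln m}{m^2(1+t)^2}.$$
The system $\Psi(s)=\Phi(m/(s+m))/\max\Pi$ has all the stated properties. $\square$

### 5.2 Unbounded Event Counts

**Theorem 2.** *Let Assumption 1 hold for the static, dynamic or IQC-based mechanism. Suppose that $D\ne0$ and that $C$ has full row rank. If*
$$n\ge e^{50/\kappa}\qquad\text{and}\qquad R\ge\|C^\dagger\|\sqrt{\chi(0)},$$
*then $\mathcal N(n,R,T)=\infty$ for every $T>0$. A single initial state suffices.*

**Proof.** Choose unit vectors $\mathbf e,\mathbf e'$ with $D\mathbf e=\|D\|\mathbf e'$. Let $m$ be the least multiple of $8$ with $m\ge e^{48/\kappa}$, and put $\iota=\kappa/4$. By (3), Lemma 5 applies, $\iota<0.18$ and $3/m<\iota/25$. For a large parameter $\omega$, define
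$$\Delta(s)=-\frac{\Gamma(s)}{\|D\|}\,\mathbf e\,\mathbf e'^T,\qquad\Gamma(s)=3\Psi(s/\omega)+\Psi(s/\omega^2)+\frac{\iota}{1+s/\omega^2}.\tag{13}$$
The first term of $\Gamma$ starts the burst. The second makes each event cause the next one. The third keeps the output away from the triggering levels between pulses.

We have $\|\Gamma\|_\infty\le36/\ln m+\kappa/4\le\kappa$, and the order of $\Gamma$ is at most $9m/4+1\le e^{50/\kappa}$. Thus $\Delta\in\mathcal D(n,\eta)$ for every $\omega$.

Put $\varrho=|G_2(\infty)^{-1}(\mathbf e,0)|^2\ge1$ for the IQC-based mechanism, and $\varrho=1$ otherwise. Define $Y\in(0,\sqrt{\chi(0)}\,]$ by
$$4\varrho Y^2=Y^2|\Omega^{1/2}(\mathbf e,D\mathbf e)|^2+\chi(0).$$
Take $x_p(0)=YC^\dagger\mathbf e$ and $x_c(0)=0$.

Fix $N$ and let $\omega\to\infty$. We prove by induction on $l\le N$ that $t_l<2/\omega$ and
$$v(t_l)=(-1)^lY(\mathbf e,D\mathbf e)+o(1).$$
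This holds for $l=0$. Assume it up to $l$, and continue the trajectory without further events. On $[0,2/\omega]$, the signals $v$ and $d$ are bounded independently of $\omega$. Therefore $x$, $\chi$ and the states of any triggering filters change by $o(1)$. After $t_l$, it follows that
$$y=Y(2z-1)\mathbf e+o(1),\qquad f=4\varrho Y^2\big((z-\hat z)^2-1\big)+o(1).\tag{14}$$
Here $\hat z=1$ for even $l$, $\hat z=0$ for odd $l$, and
$$z(t)=1-\tfrac12S_\Gamma(t)+\sum_{j=1}^l(-1)^{j-1}S_\Gamma(t-t_j).$$
The induction continues if the next event occurs with $z=1-\hat z+o(1)$.

*The first event.* For $l=0$ and $\omega t\le3/4$, Lemma 5 gives $0\le1-z\le2/3$. At $\omega t=t^*$, we have $1-z\ge3/2$. Hence $\omega t_1\in(3/4,5/4)$ and $z(t_1)=o(1)$.

*The later events.* Use the fast time $\xi=\omega^2(t-t_1)$, with the events at $0=\xi_1<\dots<\xi_l$. Add to the induction hypothesis that consecutive $\xi_j$ differ by a number in $[3/4,5/4]$. Consider $\xi\in[\xi_l,\xi_l+5/4]$.

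On this range, $S_\Gamma(t)=S_\Gamma(t_1)+o(1)$, and $\psi(\omega(t-t_j))=o(1)$ for $j\ge1$. By Lemma 5(b), the pulses $\psi(\xi-\xi_j)$ with $j\le l-2$ sum to at most $1/m$. For large $\omega$, we thus have
$$z=(-1)^{l-1}\big(\psi(\xi-\xi_l)-\psi(\xi-\xi_{l-1})\big)+Q(\xi)+E,\qquad|E|\le2/m.$$
The second pulse is absent for $l=1$, and
$$Q(\xi)=\iota\int_0^\xi e^{-(\xi-\xi')}\big(1-\hat z(\xi')\big)\,d\xi'\in[0,\iota].$$

For $\xi\ge3/4$, there is an interval of length $3/4$ on which $\hat z=0$ and which ends at most $5/2$ before $\xi$. Therefore
$$Q(\xi)\ge\iota e^{-5/2}(1-e^{-3/4})>\iota/25>3/m\qquad(\xi\ge3/4).$$
By Lemma 5(b), the pulse of index $l$ is at most $1/m$ while $\xi-\xi_l\le3/4$. The pulse of index $l-1$ is at most $1/m$ at $\xi=\xi_l+t^*$. We obtain two cases.

- If $l$ is odd, then $z>-1$ on the whole range. Also $z<1$ while $\xi-\xi_l\le3/4$, and $z>1$ at $\xi_l+t^*$.
- If $l$ is even, then $z<2$ on the whole range. Also $z>0$ while $\xi-\xi_l\le3/4$, and $z<0$ at $\xi_l+t^*$.

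All these inequalities hold with margins independent of $\omega$. By (14), the next event has $\xi_{l+1}-\xi_l\in[3/4,5/4]$ and occurs at $z=1-\hat z+o(1)$. This completes the induction.

For large $\omega$, there are therefore at least $N$ events in $(0,2/\omega)\subset(0,T]$. Since $N$ was arbitrary, the theorem follows. $\square$

**Remark 2.** Let $n^*$ be the least $n$ for which $\mathcal N(n,R,T)=\infty$ for some $R,T$. For the mechanisms (2), with $D\ne0$ and $C$ of full row rank, Theorems 1 and 2 give
$$\tfrac12e^{c/\kappa}<n^*\le\lceil e^{50/\kappa}\rceil.$$
These bounds involve neither the plant dynamics nor the triggering parameters. In particular, no tuning of $\Omega,\alpha,\beta,\chi(0)$ within Assumption 1 removes the bursts. The first numerical design of [1] has $\kappa\approx0.2$ and is covered by Theorem 2, although the order supplied by the theorem is extremely large.

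**Remark 3.** The large order is spent on approximating delays. The proof also works with
$$\psi(t)=\frac1K\sum_{j=1}^K\max\{0,\,1-2^{j+2}|t-1|\}.$$
A triangular step response of half-width $w$ has gain at most $\min\{\varpi w,4/(\varpi w)\}$ at frequency $\varpi>0$. The system with step response $\psi$ therefore has gain at most $8/K$. Taking $K=\lceil43/\kappa\rceil$ gives bursts from a nonrational $H_\infty$ uncertainty with only $O(1/\kappa)$ delays.

## 6 Extensions to Waiting Times and Strictly Proper Controllers

### 6.1 Mechanisms with a Waiting Time

Bursts can be forbidden by allowing an event only after a waiting time $T_w$ since the last sample, or only at multiples of $T_w$. The event then takes place at the first allowed instant with $f\ge0$. One might expect robust stability to survive when $T_w$ is small. The next theorem shows that it does not.

**Theorem 3.** *Let Assumption 1 hold for the static mechanism, with $D\ne0$, $C$ of full row rank and $n\ge e^{50/\kappa}$. Apply either of the two modifications above. For every sufficiently small $T_w>0$, there are $\Delta\in\mathcal D(n,\eta)$ and an initial state such that*
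$$|y(jT_w)|\ge0.9\sqrt{\chi(0)}\,(6/5)^j\qquad\text{for all }j\ge0.$$

**Proof.** Keep $m,\mathbf e,\mathbf e'$ from the proof of Theorem 2. Use (13) with $\Gamma(s)=5\Psi(T_ws)$, whose gain is at most $45/\ln m<\kappa$. Take $Y=\sqrt{\chi(0)}$, $x_p(0)=YC^\dagger\mathbf e$ and $x_c(0)=0$. Put $a_j=\mathbf e'^T\hat u(t_j)/\|D\|$ and $a_{-1}=0$, so that $a_0=Y$. We show by induction that
$$t_j=jT_w,\qquad(-1)^ja_j\ge\tfrac65|a_{j-1}|,\qquad|v(t_j)-a_j(\mathbf e,D\mathbf e)|\le|a_j|/10.$$

This holds for $j=0$. Assume it up to $j$, and let $t=(j+1)T_w$. Let $T_w$ be so small that $\exp(T_w\|\operatorname{diag}(A,A_c)\|)\le1.1$. Variation of constants gives
$$|x(t)-x(0)|\le O(T_w)\sum_{i\le j}1.1^{\,j+1-i}|a_i|=O(T_w)|a_j|,$$
with constants independent of $j$. Hence $y(t)=a^*\mathbf e+O(T_w)|a_j|$, where
$$a^*=Y-5\sum_{i=0}^j\psi(j+1-i)(a_i-a_{i-1}).$$
The signs of the $a_i$ alternate, and $Y\le|a_j|$. Lemma 5 therefore yields
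$$(-1)^{j+1}a^*\ge\Big(\frac{20}9-1-\frac{10}m\Big)|a_j|\ge1.22\,|a_j|.$$

For small $T_w$, the error at $t$ thus exceeds $2|a_j|$. The threshold is at most $(\sigma+0.1)|a_j|+Y<2|a_j|$. So an event occurs at $t$, and
$$v(t)=a^*(\mathbf e,D\mathbf e)+O(T_w)|a_j|,\qquad a_{j+1}=a^*+O(T_w)|a_j|.$$
This completes the induction. Finally, $|y(t_j)|\ge0.9|a_j|$. $\square$

### 6.2 Strictly Proper Controllers

When $D=0$, a new output sample causes no immediate change in $u$. There is then no critical order, but the count is still unbounded over the whole ball.

**Theorem 4.** *Let Assumption 1 hold for a mechanism (2), with $D=0$ and $C_c\ne0$. For fixed $R,T>0$, $\mathcal N(n,R,T)$ is finite for all $n$, and $\mathcal N(n,R,T)=\Theta(n)$ as $n\to\infty$.*

**Proof.** Here $y=g$ in (8), so $\delta\le\theta_k\le w_k$. Thus (9) gives $\mathcal N\le W(1+n\eta)/\delta$.

For the lower bound, take $x_p(0)=0$, and choose $|x_c(0)|\le R$ with $u_0=C_cx_c(0)\ne0$. By Lemma 3, $\hat u$ and $\chi$ are uniformly bounded on $[0,T]$. Hence $\vartheta\le\sigma|\hat y|+\vartheta_0$, with $\vartheta_0>0$ independent of $\Delta$. If no event separates $t$ and $t'$, then $|\hat y-y|\le\vartheta$ and (3) imply
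$$|y(t')|\le8|y(t)|+9\vartheta_0.\tag{15}$$

Put $P=10\vartheta_0$, and fix $m$ in Lemma 5 with $10P\le\eta|u_0|\ln m$. Given $N$ and a unit vector $\mathbf e$, let
$$\Delta(s)=\frac{P}{|u_0|^2}\,\mathbf e\,u_0^T\sum_{j=1}^N\Psi(s/\omega^j).$$
Since $\Psi(0)=\Psi(\infty)=0$, the gain of the sum is at most $\|\Psi\|_\infty+o(1)$ as $\omega\to\infty$. Hence $\Delta\in\mathcal D(9mN/8,\eta)$ for large $\omega$.

On $(0,2/\omega]$, both $Cx_p$ and the total size of the jumps of $\hat u$ are $o(1)$, by Lemma 3. On each of the $N$ disjoint intervals $[\omega^{-j}/2,\,2\omega^{-j}]$, we therefore have $y=P\psi(\omega^jt)\mathbf e+o(1)$. Thus $|y|$ rises from at most $2P/m$ to at least $P-o(1)$ on each of them. By (15), each interval contains an event. It follows that $\mathcal N(n,R,T)\ge\lfloor8n/(9m)\rfloor$. $\square$

## 7 Conclusion

For the static and dynamic small-gain designs of Zhang and Li with a nonzero controller and independent outputs, the $H_\infty$ radius alone does not bound the number of events. When the controller has feedthrough, a bound on finite horizons exists up to an uncertainty order exponential in $1/(\eta\|D\|)$, and fails at a larger order of the same form. At that larger order, a short waiting time in the static mechanism loses robust stability. A strictly proper controller keeps the count linear in the order.

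The constants in the two exponents have not been optimized and do not match. Their exact values, an explicit bound on the count in Theorem 1, and a version of that theorem for IQC-based triggering remain open.

## References

[1] S. Zhang and Z. Li. Robust event-based control: Bridge time-domain triggering and frequency-domain uncertainties. arXiv:2203.02342, 2022.

[2] P. Tabuada. Event-triggered real-time scheduling of stabilizing control tasks. *IEEE Trans. Autom. Control*, 52(9), 2007.

[3] A. Girard. Dynamic triggering mechanisms for event-triggered control. *IEEE Trans. Autom. Control*, 60(7), 2015.

[4] D. P. Borgers and W. P. M. H. Heemels. Event-separation properties of event-triggered control systems. *IEEE Trans. Autom. Control*, 59(10), 2014.

[5] M. Abdelrahim, R. Postoyan and J. Daafouz. Event-triggered control of nonlinear singularly perturbed systems based only on the slow dynamics. *Automatica*, 52, 2015.

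[6] A. Cervin and K. J. Åström. On limit cycles in event-based control systems. *Proc. 46th IEEE Conf. Decision and Control*, 2007.

[7] N. Baloul, L. Baudouin, S. Ervedoza, T. Liard and P. Lissy. Observer-based event-triggered control of infinite-dimensional linear systems. arXiv:2610.37069, 2026.

[8] V. S. Dolk, D. P. Borgers and W. P. M. H. Heemels. Output-based and decentralized dynamic event-triggered control with guaranteed $\mathcal L_p$-gain performance and Zeno-freeness. *IEEE Trans. Autom. Control*, 62(1), 2017.

[9] A. Selivanov and E. Fridman. Event-triggered $H_\infty$ control: A switching approach. *IEEE Trans. Autom. Control*, 61(10), 2016.

[10] W. P. M. H. Heemels, M. C. F. Donkers and A. R. Teel. Periodic event-triggered control for linear systems. *IEEE Trans. Autom. Control*, 58(4), 2013.

[11] T. Chen and B. A. Francis. Input-output stability of sampled-data systems. *IEEE Trans. Autom. Control*, 36(1), 1991.

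[12] M. Cantoni, C.-Y. Kao and M. A. Fabbro. Integral quadratic constraints for asynchronous sample-and-hold links. arXiv:1912.10323, 2019.

[13] S. Boyd and J. Doyle. Comparison of peak and RMS gains for discrete-time systems. *Systems & Control Letters*, 9(1), 1987.

[14] H. Brezis and T. Gallouet. Nonlinear Schrödinger evolution equations. *Nonlinear Analysis*, 4(4), 1980.

[15] A. Zygmund. *Trigonometric Series*, Vol. I, Ch. VIII. Cambridge University Press, 2nd edition, 1959.

[16] T. H. Gronwall. Über die Gibbssche Erscheinung und die trigonometrischen Summen $\sin x+\frac12\sin2x+\dots+\frac1n\sin nx$. *Mathematische Annalen*, 72, 1912.
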